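# A SHIFT CRITERION FOR GLOBAL CONVERGENCE OF THE UNDAMPED NEWTON-HSS METHOD WITH ODD NUMBERS OF INNER STEPS ON POWER-TYPE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-HSS method without damping for real systems $Ax+\Phi(x)=b$. The matrix $A$ is nonsymmetric positive definite with no sign pattern, and $\Phi$ is a diagonal map of power type, such as $|x|^{m-1}x$ with $m>1$. Suppose that each number $l$ of inner steps is odd and that the shift satisfies $\alpha\ge Cl^{\gamma}\beta$. Here $\beta$ is the larger of the $1$- and $\infty$-norms of the Jacobian at the solution, and $\gamma=\max\{1,(m-1)/2\}$, or $\gamma=1$ if $b=0$. We prove that the method then converges from every initial point, at a geometric rate independent of that point. The constant $C$ does not depend on $A$, $b$ or the dimension. For even $l$ such a uniform rate can fail for every shift. For a convection-dominated model problem with $m>2$ and $b=0$ on even grids, too many inner steps produce periodic orbits, so the order $l\beta$ is sharp there.

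*2020 Mathematics Subject Classification.* 65H10, 65F10.

*Key words and phrases.* Newton-HSS method, global convergence, inner iterations, mesh Reynolds number, periodic orbits.

## 1. Introduction

We are concerned with the system

$$F(x):=Ax+\Phi(x)-b=0,\qquad x\in\mathbb R^n. \tag{1}$$

We write $A=H+S$, where $H=\frac12(A+A^T)$ is positive definite and $S=\frac12(A-A^T)$. The typical nonlinearity is $\Phi(x)_i=|x_i|^{m-1}x_i$. Such systems come from convection-diffusion equations with a reaction term. When convection dominates and centered differences are used, $A$ is neither an M-matrix nor diagonally dominant.

Bai, Golub and Ng [1] introduced the Hermitian and skew-Hermitian splitting (HSS) iteration for $Ax=b$. It alternates solves with $\alpha I+H$ and $\alpha I+S$. It converges from every initial vector for every shift $\alpha>0$, with convergence factor at most

$$\max_{t\in\operatorname{spec}H}\frac{|\alpha-t|}{\alpha+t}. \tag{2}$$

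The Newton-HSS method of Bai and Guo [2] applies $l_k$ HSS steps to the $k$-th Newton equation.

The nonlinear theory is more restrictive. Local theorems [2, 3] start near the solution. Semi-local theorems require a Kantorovich-type smallness condition at the initial point. They were proved by Guo and Duff [5] under a Lipschitz condition, by Chen, Wu and Lin [4] for the modified method under a Hölder condition, and by Zhong, Chen and Guo [13] under a center Lipschitz condition with $L$-average. Global convergence was obtained in [5] by adding backtracking. The classical global theorems for undamped Newton-type methods use convexity and order structure [9, 10], or concern a single equation [11].

Our starting point is [13]. Its motivating problem is a convection-dominated equation with a power $m>2$, whose Jacobian is neither globally Lipschitz nor globally Hölder continuous. Its experiments use initial points far from the solution, and its lower bound on $l_k$ amounts there to between 2347 and 79278 inner steps. We ask whether the undamped method can be guaranteed to solve such equations from *every* initial point.

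It can, and the condition is an *upper* bound on the number of inner steps.

* **Global convergence (Theorem 3.5).** Let $\Phi$ be diagonal of power type and let every $l_k$ be odd. If $\alpha\ge Cl_k^\gamma\beta$, with $\beta,\gamma$ as in the abstract, the method converges from every $x_0$. The rate per inner step has the same order as the linear bound (2).
* **Explicit constants for one inner step.** Theorem 3.6 treats pure powers with $b=0$. For each test problem of [13], three times the shift used there suffices. Theorem 3.7 treats cubic nonlinearities, and allows $\alpha\ll\|H\|$ when $S$ and $\Phi'(x_*)$ are small.
* **Sharpness (Theorem 4.2).** Take the model problem with $m>2$, zero right-hand side, an even grid, a large mesh Reynolds number $Re$, and $\alpha\ge Re$. The method has a periodic orbit once $l\,Re/\alpha$ is large, whereas it converges globally when this ratio is small and $l$ is odd.

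A shift acts as an inverse time step, as in pseudo-transient continuation [7], and the Jacobian in the first half step restrains the superlinear term, much as in tamed time-stepping schemes [6]. The difficulty is to find a threshold that involves neither $x_0$ nor the smallest eigenvalue of $H$, which tends to zero under mesh refinement. The errors due to coupling between components must therefore be absorbed by the nonlinearity itself. We use the classical energy identity of alternating methods [1, 8], a componentwise comparison with the uncoupled iteration, and a rearrangement inequality. A correction to the energy serves as a storage function in the sense of Willems [12].

Section 2 recalls the method and derives the energy identity. Section 3 contains the lemmas and the convergence theorems. Section 4 treats the convection-diffusion equation, and Section 5 lists what remains open.

## 2. Newton-HSS iteration

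Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\lambda>0$ is the smallest eigenvalue of $H$. Absolute values of vectors and matrices, and inequalities between vectors, are taken entrywise. The matrix $\Phi'(x)$ will always be symmetric positive semidefinite. Hence $F$ is strongly monotone and has exactly one zero $x_*$ [10, §6.4].

**Algorithm 2.1. Newton-HSS**

1. Choose $x_0$, a shift $\alpha>0$ and positive integers $l_0,l_1,\dots$.
2. For $k=0,1,\dots$, put $D=\Phi'(x_k)$ and $s_0=0$. For $j=1,\dots,l_k$ solve
$$\begin{aligned}(\alpha I+H+D)s_{j-1/2}&=(\alpha I-S)s_{j-1}-F(x_k),\\ (\alpha I+S)s_j&=(\alpha I-H-D)s_{j-1/2}-F(x_k).\end{aligned}$$
Then set $x_{k+1}=x_k+s_{l_k}$.

The $l_k$ are prescribed, and no residual test is imposed. Let $\mathcal N(x)=x-F'(x)^{-1}F(x)$ be the Newton map, and let $T$ be the HSS iteration matrix of $F'(x_k)$. Then

$$x_{k+1}=\mathcal N(x_k)+T^{l_k}\big(x_k-\mathcal N(x_k)\big). \tag{3}$$

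Dividing $F$ and $\alpha$ by the same positive number does not change the iterates. **In the rest of this section, and in the lemmas and proofs of Section 3, we normalize $\alpha=1$.**

Consider one outer step from $x$ with $l$ inner steps, and put

$$e=x-x_*,\qquad r=De-\Phi(x)+\Phi(x_*),$$
$$u_j=e+s_j,\qquad p_j=e+s_{j-1/2},\qquad \omega_j=Dp_j-r.$$

Thus $u_0=e$, and $e^+=u_l$ is the next error. Since $F(x)=(H+S+D)e-r$, the inner iteration becomes

$$(I-S)u_{j-1}=p_j+(Hp_j+\omega_j),\qquad (I+S)u_j=p_j-(Hp_j+\omega_j). \tag{4}$$

Let $z=(I+S)e$ and $z^+=(I+S)e^+$. We have $\|(I\pm S)u\|^2=\|u\|^2+\|Su\|^2$. Subtracting squared norms in (4) and summing over $j$ therefore gives

$$\|z\|^2-\|z^+\|^2=4\sum_{j=1}^l\big(\langle Hp_j,p_j\rangle+\langle\omega_j,p_j\rangle\big). \tag{5}$$

For a linear problem $r=0$, and all terms on the right are nonnegative. For a nonlinear problem $\langle\omega_j,p_j\rangle$ can be negative.

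## 3. Global convergence theorems under a condition on the shift

**Assumption 3.1.** We have $\Phi(x)_i=\kappa_i\phi(x_i)$ with $1\le\kappa_i\le\kappa$. The function $\phi\in C^1(\mathbb R)\cap C^2(0,\infty)$ is odd, $\phi'>0$ on $(0,\infty)$, and for some $1<m_0\le m$,

$$m_0-1\le \frac{t\phi''(t)}{\phi'(t)}\le m-1\qquad(t>0).$$

This includes all positive combinations of odd powers $|t|^{q-1}t$ with $m_0\le q\le m$. Define

$$\beta=\max\{\|F'(x_*)\|_1,\|F'(x_*)\|_\infty\},\qquad 
\gamma=\begin{cases}1,& m\le3\text{ or }b=0,\\ (m-1)/2,&\text{otherwise.}\end{cases}$$

The diagonal of $A$ is positive. Hence $\|A\|_1$, $\|A\|_\infty$, $\|H\|$, $\|S\|$ and $\|\Phi'(x_*)\|$ are all at most $\beta$.

The letters $c,C$ denote positive constants that depend only on $m_0,m$ and may change from line to line. In Lemmas 3.2–3.4 we assume that

$$l\text{ is odd},\qquad l\beta\le\varepsilon, \tag{6}$$

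where $\varepsilon=\varepsilon(m_0,m)$ is sufficiently small.

The lemmas mostly concern one component $i$, whose index we omit. We write $\phi$ for $\kappa_i\phi$, and set $\psi=\phi'$ and

$$a=(x_*)_i,\quad x=a+e,\quad \mu=\psi(a),\quad D=\psi(x),\quad G=\int_0^1\psi(a+se)\,ds,\quad \psi_+=\psi(|a|+|e|).$$

Then $r=(D-G)e$ and $\mu\le\beta$. A symbol such as $Hp_j$ means the $i$-th entry of that vector.

**Lemma 3.1.** *Put $\nu=(m_0+1)/(2m_0)\in(\frac12,1)$.*

*(i) $D\le\psi_+$ and $c\psi_+\le G\le\psi_+$.*

*(ii) Either $G\le\nu D$ or $G\le C\mu$.*

*(iii) If $|e|<|a|/2$, then $c\mu\le D\le C\mu$ and $|r|\le C\mu e^2/|a|$.*

*Proof.* The function $\psi$ is even, and integrating Assumption 3.1 gives

$$s^{m_0-1}\psi(t)\le\psi(st)\le s^{m-1}\psi(t)\quad(s\ge1),\qquad m_0|\phi(t)|\le|t|\psi(t)\le m|\phi(t)|. \tag{7}$$

(i) The upper bounds hold because $\psi$ increases with $|t|$. One endpoint of the segment from $a$ to $x$ has modulus $R=\max\{|a|,|x|\}\ge(|a|+|e|)/3$. On the adjacent quarter of the segment the modulus is at least $R/2$. Hence $G\ge\frac14 6^{1-m}\psi_+$.

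(ii) Choose $K_0>1$ with $(K_0+1)/(K_0-1)\le(m_0+1)/2$. If $|x|>K_0|a|$, then

$$G\le\frac{|\phi(x)|+|\phi(a)|}{|x|-|a|}\le\frac{|x|+|a|}{|x|-|a|}\,\frac D{m_0}\le\nu D.$$

Otherwise $G\le K_0^{m-1}\mu$.

(iii) On the segment we have $c\mu\le\psi\le C\mu$ and $|\phi''|\le C\mu/|a|$. Apply Taylor's formula. $\square$

We compare (4) with the recursion obtained by deleting $H$ and $S$. Put $\theta=1/(1+D)$, $w=2\theta-1$, and

$$\bar u_0=e,\qquad \bar p_j=\theta(\bar u_{j-1}+r),\qquad \bar u_j=2\bar p_j-\bar u_{j-1},\qquad \bar\omega_j=D\bar p_j-r.$$

Let $\tau=G\min\{l,1/D\}$, where $1/0=\infty$.

**Lemma 3.2.** *We have $|\bar u_j|,|\bar p_j|\le|e|$ for $j\le l$, and $|\bar p_j|\ge(1-\nu)|e|$ for odd $j\le l$. Moreover,*

$$\sum_{j=1}^l\bar\omega_j\bar p_j\ge c\tau e^2,\qquad c\min\{1,l\psi_+\}\le\tau\le3\min\{1,l\psi_+\}. \tag{8}$$

*Proof.* The definitions give $\bar\omega_j=(\bar u_{j-1}-\bar u_j)/2$ and $\bar u_j=w\bar u_{j-1}+2\theta r$. Therefore

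$$\bar\omega_j=w^{j-1}\theta Ge,\qquad \bar u_j=(1-g_jG)e,\qquad g_j=2\theta\sum_{s=0}^{j-1}w^s. \tag{9}$$

Here $0\le g_j\le2j$ and $Dg_j=1-w^j$.

If $G\le\nu D$, then $g_jG\le2\nu$, and for odd $j$,

$$\tfrac12(g_{j-1}+g_j)G\le\nu(1-\theta w^{j-1})\le\nu.$$

If $G\le C\mu$, then $g_jG\le 2Cl\beta\le\frac12$, so the same two bounds hold. Since $\bar p_j=(\bar u_{j-1}+\bar u_j)/2$, the assertions on $\bar u_j$ and $\bar p_j$ follow.

If $D\ge1$, then $w^l\le0$ **because $l$ is odd**. If $D<1$, then $w^{-l}\ge(1+2D)^l\ge1+2lD$. Together with $g_l=2l$ for $D=0$, this gives

$$g_l\ge\frac{2l}{1+2lD}\ge\frac23\min\{l,1/D\}.$$

Consequently

$$\sum_j\bar\omega_j\bar p_j=\tfrac14(e^2-\bar u_l^2)=\tfrac14g_lG(2-g_lG)e^2\ge\tfrac{1-\nu}3\,\tau e^2.$$

Finally, $\tau\le\frac32g_lG\le3$, and the other bounds on $\tau$ follow from Lemma 3.1(i). $\square$

Now restore the coupling. Let $Y=\sum_{j=1}^l\omega_jp_j$, computed in the $i$-th component.

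**Lemma 3.3.** *There are a vector $\delta\ge0$ and a symmetric, entrywise nonnegative matrix $K$, with row sums at most $16l\beta$, such that $\delta\le K|e|$ and, in every component,*

$$|p_j-\bar p_j|\le\delta,\qquad |z^+|\le|e|+2\delta,\qquad Y\ge c_1\tau e^2-C_1\tau|e|\delta. \tag{10}$$

*The positive constants $c_1,C_1$ depend only on $m_0,m$.*

*Proof.* The symmetric matrix $B=|H|+|S|$ has entries $\max\{|a_{ij}|,|a_{ji}|\}$, so its row sums are at most $2\beta$. Let $U$ be the entrywise maximum of $|u_0|,\dots,|u_l|,|p_1|,\dots,|p_l|$, and put $\delta=4lBU$.

With $\pi_j=p_j-\bar p_j$, equation (4) gives

$$\pi_j=\theta\,(u_{j-1}-\bar u_{j-1}-Su_{j-1}-Hp_j),\qquad u_j=2p_j-u_{j-1}+Su_{j-1}-Su_j.$$

Hence $|u_j-\bar u_j|\le|w|\,|u_{j-1}-\bar u_{j-1}|+4BU$. Since $|w|\le1$,

$$|u_j-\bar u_j|\le4jBU\le\delta,\qquad |\pi_j|\le\theta\delta.$$

With Lemma 3.2, this proves the first two bounds in (10). It also gives $U\le|e|+\delta$, so that $\delta\le4lB|e|+4lB\delta$. We may therefore take $K=\sum_{s\ge1}(4lB)^s$, whose row sums are at most $8l\beta/(1-8l\beta)\le16l\beta$.

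The function $p\mapsto Dp^2-rp$ is convex, so

$$Y\ge\sum_j\bar\omega_j\bar p_j+2\sum_j\bar\omega_j\pi_j+r\sum_j\pi_j. \tag{11}$$

We have $1-|w|=2\theta\min\{1,D\}\ge\theta^2D$. Thus (9) yields

$$\sum_j|\bar\omega_j\pi_j|\le G|e|\delta\,\theta^2\sum_{s=0}^{l-1}|w|^s\le\tau|e|\delta.$$

For the last sum in (11), note that (4) implies

$$2\omega_j=u_{j-1}-u_j-S(u_{j-1}+u_j)-2Hp_j.$$

Since $\omega_j-\bar\omega_j=D\pi_j$, telescoping gives

$$2D\Big|\sum_j\pi_j\Big|\le|u_l-\bar u_l|+2lBU\le2\delta.$$

So $|\sum_j\pi_j|\le\min\{l,1/D\}\delta$. Also $|r|\le CG|e|$ by Lemma 3.1(i). Inserting these bounds and (8) in (11) finishes the proof. $\square$

The weight $\tau$ depends on $a$, which may vary arbitrarily between coupled components. The next lemma replaces it by a weight that depends only on $|e|$. Define

$$t=\min\{1,l\psi(e)\},\qquad P(y)=\mu\min\{y^2,a^2\}.$$

**Lemma 3.4.** *There is $\eta=\eta(m_0,m)\in(0,1]$ such that $X:=4Y+\eta\big(P(z)-P(z^+)\big)$ satisfies*

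$$X\ge c\,te^2-Cl^{\gamma-1}t|e|\delta-3\mu\big[(Hp_1)^2+(Hp_l)^2\big]. \tag{12}$$

*Proof.* Put $c_2=\min\{1,c_1/(2C_1)\}$.

*Case 1: $\delta\le c_2|e|$.* By (10), $4Y\ge2c_1\tau e^2$ and $P(z^+)\le9\mu e^2$. By (8) and $\mu\le1$, we have $\tau\ge c\max\{t,\mu\}$. For small $\eta$ we obtain $X\ge c_1\tau e^2\ge c\,te^2$.

In the remaining cases $\delta>c_2|e|$, so $te^2\le t|e|\delta/c_2$. It then suffices to prove (12) without its first term on the right.

*Case 2: $\delta>c_2|e|$ and $|e|\ge|a|/2$.* By (7) and (8), $\tau\le Ct$ and $\mu\le Ct$. Hence $Y\ge-Ct|e|\delta$ and

$$P(z^+)\le\mu a^2\le Cte^2\le Ct|e|\delta.$$

*Case 3: $\delta>c_2|e|$ and $|e|<|a|/2$.* This case does not occur if $b=0$, since then $x_*=0$. Lemma 3.1(iii) and (6) give $D\le1$ and $|r|\le|e|$. Moreover,

$$4Y\ge2D\sum_jp_j^2-\frac{2lr^2}D,\qquad \mu r^2\le\frac{r^2}D\le\frac{C\mu e^4}{a^2}.$$

From (4),

$$2e=z+(1+D)p_1-r+Hp_1,\qquad z^+=(1-D)p_l+r-Hp_l.$$

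The first identity gives $|e|\le|z|+2|p_1|+|Hp_1|$. Using also $|e|\le|a|$, we find

$$P(z)\ge\mu\big(\tfrac13e^2-4p_1^2-(Hp_1)^2\big),\qquad P(z^+)\le3\mu\big(p_l^2+r^2+(Hp_l)^2\big).$$

By Lemma 3.1(iii), we can choose $\eta$ so small that $7\eta\mu\le2D$. Then

$$X\ge\frac\eta3\mu e^2-\frac{Cl\mu e^4}{a^2}-3\mu\big[(Hp_1)^2+(Hp_l)^2\big].$$

The first two terms have a nonnegative sum unless $2|e|<|a|\le C\sqrt l\,|e|$. In that event $t=l\psi(e)$, because $l\psi(e)\le l\mu\le1$, and (7) gives

$$\frac{l\mu e^4}{a^2}\le\Big(\frac{|a|}{|e|}\Big)^{m-3}te^2\le Cl^{\gamma-1}te^2\le Cl^{\gamma-1}t|e|\delta.\qquad\square$$

We can now prove the main result.

**Theorem 3.5.** *Let Assumption 3.1 hold. There is a constant $C_0$, depending only on $m_0$ and $m$, with the following property. Suppose that every $l_k$ is odd and*

$$\alpha\ge C_0\,\kappa\,l_k^{\gamma}\,\beta\qquad(k\ge0). \tag{13}$$

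*Then for every $x_0\in\mathbb R^n$ the iterates of Algorithm 2.1 satisfy*

$$\|x_k-x_*\|\le\sqrt2\,\exp\Big(-\frac{(1-1/m_0)^2}{64}\,\frac\lambda\alpha\sum_{j<k}l_j\Big)\|x_0-x_*\|. \tag{14}$$

*Proof.* Normalize $\alpha=1$ and consider one step with $l=l_k$. For large $C_0$, (13) implies (6). Restoring the component indices, define

$$V(e)=\|z\|^2+\eta\sum_iP_i(z_i),\qquad z=(I+S)e.$$

This function does not depend on $l$, and

$$\|e\|^2\le V(e)\le(1+\beta)(1+\beta^2)\|e\|^2\le2\|e\|^2.$$

We have $\mu_i\le\beta$ and $\|Hp\|^2\le\beta\langle Hp,p\rangle$. So (5) and (12) give

$$V(e)-V(e^+)\ge(4-6\beta^2)\sum_j\langle Hp_j,p_j\rangle+c\sum_it_ie_i^2-Cl^{\gamma-1}\sum_it_i|e_i|\delta_i. \tag{15}$$

Let $\chi_i=|e_i|\min\{1,l\phi'(e_i)\}$, where $\phi$ is again the common function in Assumption 3.1. Then $\chi_i\le t_i|e_i|\le\kappa\chi_i$. For every $i$, $\chi_i$ is the same nondecreasing function of $|e_i|$, and hence

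$$\chi_i|e_j|+\chi_j|e_i|\le\chi_i|e_i|+\chi_j|e_j|.$$

Since $K$ is symmetric and nonnegative,

$$\sum_it_i|e_i|\delta_i\le\kappa\sum_{i,j}K_{ij}\chi_i|e_j|\le\kappa\sum_{i,j}K_{ij}\chi_i|e_i|\le16\kappa l\beta\sum_it_ie_i^2.$$

For large $C_0$, the last two terms in (15) therefore have a nonnegative sum.

We may also assume $4-6\beta^2\ge2$ and $16l\beta\le(1-\nu)/2$. Since $\|\delta\|\le16l\beta\|e\|$, Lemmas 3.2 and 3.3 give $\|p_j\|\ge\frac12(1-\nu)\|e\|$ for odd $j$. There are at least $l/2$ such indices, so

$$V(e)-V(e^+)\ge\frac{(1-\nu)^2}4\,l\lambda\|e\|^2\ge\frac{(1-1/m_0)^2}{32}\,l\lambda\,V(e).$$

Iterating and undoing the normalization gives (14). $\square$

For $\alpha\ge\|H\|$, the linear bound (2) equals $1-2\lambda/(\alpha+\lambda)$. Thus (14) has the same order per HSS step, however large $x_0$ is.

**Remark 1.** Condition (13) can be secured without knowing $x_*$. Put $R=\|x_*\|_\infty$. The equation at a largest component gives $\phi(R)\le\|A\|_\infty R+\|b\|_\infty$. So either $\phi(R)\le2\|b\|_\infty$ or, by (7), $\phi'(R)\le2m\|A\|_\infty$. Hence

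$$\beta\le(1+2m\kappa)\max\{\|A\|_1,\|A\|_\infty\}+\kappa\,\phi'\big(\phi^{-1}(2\|b\|_\infty)\big). \tag{16}$$

**Remark 2.** Oddness cannot be dropped. Take $F(x)=x+|x|^{m-1}x$ on $\mathbb R$, any $\alpha>0$, a fixed even $l$, and $x_0>0$. Then $T=(\alpha-F')/(\alpha+F')$, so $0\le1-T^l\le\min\{1,2l\alpha/F'\}$. Since $0<F(x)/F'(x)<x$ for $x>0$,

$$x_k\ge x_{k+1}\ge\big(1-2l\alpha/F'(x_k)\big)x_k.$$

Halving $x_0$ takes at least $c\,x_0^{m-1}/(l\alpha)$ steps. No estimate like (14) can hold uniformly in $x_0$.

For one inner step and a pure power with $b=0$, the constants can be made explicit and small.

**Theorem 3.6.** *Let $b=0$, $\Phi(x)_i=\sigma|x_i|^{m-1}x_i$ with $\sigma>0$ and $m>1$, and $l_k\equiv1$. Put $\vartheta=1/(2\sqrt2)$ if $m=3$, and $\vartheta=1$ otherwise. If*

$$\alpha>m\vartheta\|S\|_\infty+\frac{m-1}4\|H\|,$$

*then $x_k\to0$ for every $x_0$.*

*Proof.* Put $\xi=1-1/m$, $p=p_1$, $\omega=\omega_1$ and $Q=D(I+D)^{-1}=\operatorname{diag}(q_i)$. Now $r=\xi De$, so (4) gives

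$$\omega=D(p-\xi e)=Q(e/m-Se-Hp).$$

The first expression shows that $\langle\omega,p\rangle\ge\xi\langle\omega,e\rangle$. The second, together with $\|Qe\|^2\le\langle Qe,e\rangle$, then yields

$$\begin{aligned}\langle Hp+\omega,p\rangle&\ge\langle Hp,p-\xi Qe\rangle+\xi\langle Qe,e/m-Se\rangle\\ &\ge\xi\Big(\frac1m-\frac\xi4\|H\|\Big)\langle Qe,e\rangle-\xi\langle Qe,Se\rangle.\end{aligned}$$

By skew-symmetry, $\langle Qe,Se\rangle=\sum_{i<j}S_{ij}e_ie_j(q_i-q_j)$. We claim that

$$|e_ie_j(q_i-q_j)|\le\vartheta\,(q_ie_i^2+q_je_j^2).$$

With $\vartheta=1$ this holds because $q_i$ increases with $|e_i|$. For $m=3$, clear the denominators of $q_i,q_j$ and use

$$u^4+v^4=(u^2-v^2)^2+2u^2v^2\ge2\sqrt2\,|uv(u^2-v^2)|.$$

Thus $|\langle Qe,Se\rangle|\le\vartheta\|S\|_\infty\langle Qe,e\rangle$. By (5), each step lowers $\|z\|^2$ by at least a fixed positive multiple of $\langle Qe,e\rangle$. Hence $\langle Qe,e\rangle\to0$, and so $e\to0$. $\square$

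For cubic nonlinearities, a different energy allows shifts far below $\|H\|$, and $\Phi$ need not be diagonal.

**Theorem 3.7.** *Let $\Phi(x)=\sum_s\langle v_s,x\rangle^3v_s$ for finitely many vectors $v_s\in\mathbb R^n$, and let $l_k\equiv1$. If*

$$\alpha\ge\max\Big\{2\|\Phi'(x_*)\|,\ 16\|SH^{-1/2}\|^2,\ 4\sqrt{\|H\|\,\|S\|}\Big\},$$

*then for every $x_0$,*

$$\|x_k-x_*\|^2\le\Big(1+\frac{3\|H\|}\alpha\Big)\Big(1-\frac14\min\Big\{\frac\lambda\alpha,\frac\alpha{\|H\|}\Big\}\Big)^k\|x_0-x_*\|^2.$$

*Proof.* Write $p=p_1$, $\omega=\omega_1$, $y=e-p$ and $\|u\|_H^2=\langle Hu,u\rangle$.

For the scalar cubic, $G=x^2+ax+a^2\ge\frac34(x+a)^2$ and $3G-D=3a(x+a)$. With $\xi=e-3y$,

$$(Ge-Dy)\xi=G\xi^2+3a(x+a)y\xi\ge-3a^2y^2.$$

Apply this to the inner products with each $v_s$ and add. Since $\omega=\Phi(x)-\Phi(x_*)-Dy$, we get

$$\langle\omega,p-2y\rangle\ge-\langle\Phi'(x_*)y,y\rangle\ge-\tfrac12\|y\|^2.$$

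Put $d=(e-e^+)/2$ and $\bar e=(e+e^+)/2$. By (4),

$$p=\bar e-Sd,\qquad y=d+Sd,\qquad Hp+\omega=d-S\bar e.$$

Therefore

$$\begin{aligned}\langle Hp+\omega,y\rangle&=\|y\|^2-\langle Sp,d\rangle-\langle S\bar e,Sd\rangle,\\ \langle Hp,y\rangle&=\langle H\bar e,d\rangle-\langle HSd,d\rangle+\langle Hp,Sd\rangle.\end{aligned}$$

Let $E(e)=\|e\|^2+3\|Se\|^2+2\|e\|_H^2$. The last two identities and (5) give

$$\frac{E(e)-E(e^+)}4=\langle\omega,p-2y\rangle+\|p\|_H^2+2\|y\|^2-2\langle Sp,d\rangle-2\langle Hp,Sd\rangle+2\langle HSd,d\rangle.$$

The hypotheses give $\|Su\|\le\frac14\|u\|_H$ and $\|H\|\|S\|\le\frac1{16}$. In particular $\|S\|^3\le\|H\|\|S\|/16\le1$. Also $\|d\|\le\|y\|$. The last three terms thus have total modulus at most $\|p\|_H\|y\|+\frac18\|y\|^2$, and

$$E(e)-E(e^+)\ge2\big(\|p\|_H^2+\|y\|^2\big).$$

On the other hand, $e=p+y$ gives

$$\|e\|^2\le E(e)\le\|e\|^2+3\|e\|_H^2\le8\max\{1/\lambda,\|H\|\}\big(\|p\|_H^2+\|y\|^2\big).$$

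The assertion follows. $\square$

## 4. Application

Consider

$$-\Delta u+q_1u_x+q_2u_y+|u|^{m-1}u=f\quad\text{in }(0,1)^2,$$

with zero boundary values and $q_1,q_2\ge0$. Centered differences with $h=1/(N+1)$ give

$$F(x)=Mx+h^2|x|^{m-1}x-h^2f=0,\qquad M=T_1\otimes I+I\otimes T_2. \tag{17}$$

Here $T_j=\operatorname{tridiag}(-1-Re_j,\,2,\,-1+Re_j)$, $Re_j=q_jh/2$, and $Re=\max\{Re_1,Re_2\}$. For $f=0$ and odd integers $m$, this is the discrete system studied in [13].

We have $\lambda=8\sin^2(\pi h/2)\ge8h^2$ and $\|M\|_1,\|M\|_\infty\le8+4Re$. Theorem 3.5 and (16) give the following result.

**Corollary 4.1.** *For each $m>1$ there is a constant $C_m$, independent of $N,q_1,q_2,f$, with the following property. If every $l_k$ is odd and*

$$\alpha\ge C_m\,l_k^\gamma\big(1+Re+h^2\|f\|_\infty^{1-1/m}\big),$$

*then Algorithm 2.1 for (17) converges from every $x_0$, and (14) holds with $m_0=m$.*

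The next theorem shows that an upper bound on the number of inner steps is needed.

**Theorem 4.2.** *Let $m>2$ and $f=0$. Fix an even $N$ and a value of $Re_2$. There is $\Lambda=\Lambda(m,N,Re_2)$ such that, whenever*

$$Re_1\ge \Lambda,\qquad \alpha\ge Re_1,\qquad l\ge \Lambda\,\alpha/Re_1,$$

*Algorithm 2.1 for (17) with $l_k\equiv l$ has an orbit of period four. Newton's method also has one for $Re_1\ge\Lambda$.*

*Proof.* Divide $F$ and $\alpha$ by $Re_1$ and rescale $x$. The system becomes

$$(S_0\otimes I+\epsilon M_0)x+|x|^{m-1}x=0,\qquad S_0=\operatorname{tridiag}(-1,0,1),\quad\epsilon=1/Re_1,$$

where $M_0$ is fixed and positive definite. The new shift, still called $\alpha$, is at least $1$. We must find an orbit when $\epsilon$ and $\alpha/l$ are small.

Let $J_\epsilon(x)$ be the Jacobian. The Newton map is

$$\mathcal N_\epsilon(x)=(m-1)J_\epsilon(x)^{-1}\big(|x|^{m-1}x\big).$$

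For $\epsilon=0$ the system splits into $N$ grid lines. Call $x$ *regular* if on each line either all odd-numbered entries or all even-numbered entries are nonzero. The regular vectors form an open set.

*Step 1: approximation on regular vectors.* For regular $x$, the spectrum of $J_0(x)$ lies in the open right half-plane. Its symmetric part is positive semidefinite, so only imaginary eigenvalues must be excluded. Suppose that $(S_0+D)y=\mathrm i\rho y$ on one line, with $\rho$ real. Then $Dy=0$, so $y$ vanishes on one parity class. The vectors $S_0y$ and $y$ then have disjoint supports, whence $S_0y=0$. As $N$ is even, $S_0$ is invertible, and $y=0$.

Let $x$ range over a compact set of regular vectors and $\epsilon$ over $[0,1]$. The matrices $J=J_\epsilon(x)$ form a compact family with spectra in the open right half-plane. We claim that their HSS iteration matrices satisfy

$$\|T^l\|\le C'\exp(-c'l/\alpha)\qquad(\alpha\ge1), \tag{18}$$

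with positive constants depending only on the family.

For large $\alpha$ we have $T=I-2J/\alpha+O(\alpha^{-2})$. Let $Z$ be the positive definite solution of $J^TZ+ZJ=I$, which is continuous in $J$. Then

$$T^TZT=Z-2I/\alpha+O(\alpha^{-2}),$$

which proves (18) for $\alpha$ above some $\alpha_1$.

For $1\le\alpha\le\alpha_1$, compactness reduces (18) to showing that $T$ has spectral radius below one. Let $H_J,S_J$ be the symmetric and skew parts of $J$. Then $T$ is similar to $WU$, where

$$W=(\alpha I-H_J)(\alpha I+H_J)^{-1},\qquad U=(\alpha I-S_J)(\alpha I+S_J)^{-1}.$$

The matrix $U$ is unitary, and $\|Wy\|<\|y\|$ unless $H_Jy=0$. If $WUy=\zeta y$ with $y\neq0$ and $|\zeta|\ge1$, then $H_JUy=0$ and $Uy=\zeta y$. So $y$ is an eigenvector of $S_J$ in $\ker H_J$, and $J$ has an imaginary eigenvalue. This contradiction proves (18).

By (3) and (18), the Newton-HSS map $\mathcal G$ tends to $\mathcal N_0$, uniformly on compact sets of regular vectors, as $\epsilon\to0$ and $\alpha/l\to0$.

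*Step 2: the limit map on one line.* Put $n_0=N/2$. Write $x=(v,w)$, where $v,w\in\mathbb R^{n_0}$ contain the odd- and even-numbered entries. For $v>0$, substitution in the Newton equations gives

$$\mathcal N_0(v,0)=(0,\hat w),\qquad \hat w_j=(m-1)\sum_{i\le j}v_i^m,$$

$$\mathcal N_0^2(v,0)=(-Q(v),0),\qquad Q(v)_j=(m-1)\sum_{i\ge j}\hat w_i^m.$$

Since $\mathcal N_0$ is odd, $\mathcal N_0^4(v,0)=(Q(Q(v)),0)$. The map $Q$ is homogeneous of degree $m^2$. As $\hat w_j$ increases with $j$, we have $Q(v)_j\ge\|Q(v)\|_1/n_0^2$ for all $j$.

Let

$$\Sigma=\Big\{s\in\mathbb R^{n_0}:\ \sum_js_j=1,\ s_j\ge\frac1{2n_0^2}\Big\}.$$

By homogeneity there are $0<\rho_1<\rho_2$ such that, for all $s\in\Sigma$,

$$\|Q(Q(\rho_1s))\|_1<\rho_1,\qquad \|Q(Q(\rho_2s))\|_1>\rho_2.$$

Consider the points $(\rho s,w)$ with $\rho\in[\rho_1,\rho_2]$, $s\in\Sigma$ and $\|w\|\le\delta$. The formula for $\mathcal N_0$ shows that

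$$\mathcal N_0(\rho s,w)-\mathcal N_0(\rho s,0)=O(\delta^{m-1})=o(\delta),$$

since $m>2$. Also, $\mathcal N_0$ is locally Lipschitz on the regular set. Fix $\delta>0$ sufficiently small. The first four iterates of these points are then regular. Writing $\mathcal N_0^4(\rho s,w)=(\rho's',w')$ with $\sum_js'_j=1$, we have

$$\rho'>0,\quad s_j'>\frac1{2n_0^2},\quad\|w'\|<\delta,\quad \rho'<\rho\ \text{ if }\rho=\rho_1,\quad \rho'>\rho\ \text{ if }\rho=\rho_2. \tag{19}$$

*Step 3: a fixed point of $\mathcal G^4$.* Take the product of these compact convex parameter sets over all $N$ lines. The inequalities (19) are strict. By Step 1, they hold on every line with $\mathcal G^4$ in place of $\mathcal N_0^4$ when $\epsilon$ and $\alpha/l$ are small.

Let $\Pi$ be the projection onto $[\rho_1,\rho_2]$. The map given on each line by

$$(\rho,s,w)\mapsto\big(\Pi(2\rho-\rho'),\,s',\,w'\big)$$

is a continuous self-map of the product, so Brouwer's theorem gives a fixed point. By (19), no $\rho$ at this point is an endpoint of $[\rho_1,\rho_2]$. Hence $\rho'=\rho$ on every line, and $\mathcal G^4(x)=x$.

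The odd-numbered entries of $x$ are positive. By Steps 1 and 2, those of $\mathcal G^2(x)$ are negative if $\delta$, and then $\epsilon$ and $\alpha/l$, were chosen small enough. So the period is four. The same argument applies to $\mathcal N_\epsilon$. $\square$

**Remark 3.** In the setting of Theorem 4.2, let $Re_1$ be large, $\alpha\ge Re_1$, and $l$ odd. The method is globally convergent if $l\,Re/\alpha\le1/(2C_m)$, and it has a periodic orbit if $l\,Re/\alpha\ge\Lambda$. Here $\gamma=1$ and $\beta$ is of order $Re$. Thus the factor $l\beta$ in (13) cannot be replaced by $o(l)\beta$ for any $m>2$.

**Example 4.1.** Let $m=3$ and $f=0$. Since $\|H\|<8$ and $\|S\|_\infty\le2(Re_1+Re_2)$, Theorem 3.6 shows that one inner step gives convergence from every initial point if

$$\alpha\ge\frac3{\sqrt2}(Re_1+Re_2)+4. \tag{20}$$

The tests in [13] have $Re_2=\frac12$ and use $\alpha=Re_1$. Table 1 evaluates (20) for them. In every case $\alpha=3Re_1$ is sufficient.

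**Table 1.** Shifts that guarantee global convergence with one inner step.

| $q_1$ | $N$ | Shift used in [13] | Bound (20), rounded up |
|---|---|---|---|
| 600 | 30 | 9.68 | 25.6 |
| 600 | 40 | 7.32 | 20.6 |
| 600 | 50 | 5.88 | 17.6 |
| 800 | 30 | 12.90 | 32.5 |
| 800 | 40 | 9.76 | 25.8 |
| 800 | 50 | 7.84 | 21.7 |

## 5. Conclusion

For real positive definite systems with a diagonal power-type nonlinearity, the Newton-HSS method needs neither a good initial point nor a line search, provided that the numbers of inner steps are odd and the shift satisfies (13). For the model problem in Theorem 4.2 this condition has the correct order, and solving the Newton equations too accurately destroys global convergence.

Four questions remain open.

* Remark 2 excludes a uniform rate for even $l$, but it does not exclude convergence.
* For $m>3$ and $b\ne0$, the exponent $\gamma$ may not be optimal.
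* The constant in Theorem 4.2 depends on the grid, and we do not know whether it must.
* The shift $\alpha=Re_1$ with one inner step is covered by neither (20) nor Theorem 4.2.
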